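\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Two-sided error estimates for a deep solver for coupled forward-backward stochastic Volterra systems}
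\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep solver of Gnoatto, Garc\'ia Trillos and Andersson for backward stochastic Volterra integral equations (BSVIEs) has an a posteriori error bound for decoupled equations whose smooth driver depends on $Y$ or on $Z$, but not on both. We analyze the fully coupled system, on an arbitrary horizon and without weak coupling or monotonicity. If the coefficients do not involve the diagonal $Z_{s,s}$ and there is a Lipschitz decoupling field, the loss and the mean-square error bound each other up to the time step. If the diagonal is involved, this is false: in a linear example, even global minimization of the loss does not recover the solution as the grid is refined. We add one term to the loss, which can be sampled without bias at the same order of cost. For uniformly elliptic systems with a regular decoupling field, the augmented loss and the error, diagonal included, again bound each other up to the time step, and minimization gives convergence of strong order $1/2$.
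\end{abstract}

\section{Introduction}
The deep BSDE method \cite{HJE} solves a backward stochastic differential equation (BSDE) by guessing $Y_0$ and $Z$, running the equation forward, and minimizing the mean-square mismatch in the terminal condition. It is justified by an a posteriori estimate: the unobservable error is at most a constant times the sum of the observable loss and the time step \cite{BS,HL}.

A BSVIE has one terminal condition for every evaluation time $t$. Together with a forward stochastic differential equation (FSDE), it forms the system
\begin{equation}\label{eq:system}
\begin{dcases}
X_t=x_0+\int_0^t b(s,X_s,Y_s,Z_{s,s})\dd s+\int_0^t\sigma(s,X_s,Y_s)\dd W_s,\\
Y_t=g(t,X_t,X_T)+\int_t^T f(t,s,X_t,X_s,Y_s,Z_{t,s},Z_{s,s})\dd s-\int_t^T Z_{t,s}^\top\dd W_s .
\end{dcases}
\end{equation}
Systems of this kind were derived by Wang and Yong \cite{WY21} from time-inconsistent control, where the diagonal $Z_{s,s}$ determines the equilibrium strategy.

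\begin{example}[Non-exponential discounting]\label{ex:control}
An agent steers $\mathrm{d}X_s=a_s\dd s+\mathrm{d}W_s$ with $a_s\in[-1,1]$. At time $t$ she evaluates the cost
\[
\E\Big[D(T-t)G(X_T)+\int_t^T\tfrac12D(s-t)a_s^2\dd s\,\Big|\,\F_t\Big],\qquad D(0)=1 .
\]
The equilibrium condition reads $a_s=\hat a(Z_{s,s})$, where $\hat a(w)$ is the projection of $-w$ onto $[-1,1]$. This leads to \eqref{eq:system} with $b=\hat a(Z_{s,s})$, $\sigma=1$, $f=\frac12D(s-t)\hat a(Z_{s,s})^2$ and $g=D(T-t)G(X_T)$.
\end{example}

Gnoatto, Garc\'ia Trillos and Andersson \cite{GGA} represent $Y$ and $Z$ by neural networks and minimize the mean-square terminal mismatch $\Loss$, integrated over the evaluation time. For a grid of step $h$, their main result \cite[Theorem 4.2]{GGA} is
\begin{equation}\label{eq:GGA}
\int_0^T\E|Y_t-Y^\pi_{\pi(t)}|^2\dd t+\int_0^T\!\!\int_t^T\E|Z_{t,s}-Z^\pi_{\pi(t),\pi(s)}|^2\dd s\dd t\le C(h+\Loss).
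\end{equation}
It requires a decoupled FSDE, a free term $g(t,X_T)$, a driver of the form $f(t,s,X_s,Y_s)$ or $f(t,s,X_s,Z_{t,s})$, and two bounded derivatives of $f$ and $g$. For coupled systems they report experiments and leave convergence as an open question. They also leave open the analysis of the representation error, that is, of how small the loss can be made.

The other error analyses for BSVIEs that we know of also exclude both the coupling and the diagonal. These are the backward Euler schemes of Wang \cite{Wang}, Hamaguchi and Taguchi \cite{HT} and Diaz-Lozano and Di Nunno \cite{DD}, and the backward deep scheme of Agram and Pucci \cite{AP}. Well-posedness with diagonal dependence is studied in \cite{WY21,Ham,HP}, and Desmettre \cite{Des} proves a rate for the convergence of exact discrete-time equilibria to a smooth continuous-time one.

More is known for coupled forward-backward SDEs (FBSDEs). A posteriori estimates hold under weak coupling or monotonicity \cite{HL,NHO,RSZ}. Jiang and Li \cite{JL} and Bender and Flierl \cite{BF} replace such conditions by regularity of a decoupling field, and we adopt this point of view. The diagonal, however, raises a difficulty that has no counterpart for FBSDEs. It is a null set for the norm in \eqref{eq:GGA}, and yet it drives the equation.

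Our contributions are the following.
\begin{enumerate}
\item For coupled systems without the diagonal that have a Lipschitz decoupling field, we prove \eqref{eq:GGA} and its converse (Theorem~\ref{thm:free}). The coefficients need only be Lipschitz and $\sigma$ may be degenerate. This contains \cite[Theorem 4.2]{GGA}.
\item We show that \eqref{eq:GGA} fails once the diagonal is present, and that minimizing $\Loss$ need not give a convergent method (Theorem~\ref{thm:counter}). This happens on every horizon and for arbitrarily weak dependence on $Z_{s,s}$.
\item We introduce a computable correction $\Pen$. For uniformly elliptic systems \eqref{eq:system} with a regular decoupling field, we prove that $\Loss+\Pen$ and the error, including the error on the diagonal, bound each other up to $O(h)$ (Theorem~\ref{thm:main}). This is our main result. Minimizing $\Loss+\Pen$ over sufficiently large networks then gives a mean-square error $O(h)$ (Corollary~\ref{cor:conv}).
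\end{enumerate}
To our knowledge, Theorem~\ref{thm:main} is the first a posteriori estimate for a BSVIE with diagonal dependence.

Section~\ref{sec:prelim} gives the assumptions, together with explicit conditions on the coefficients that imply them. Section~\ref{sec:var} recalls the scheme and defines the correction, and Section~\ref{sec:error} proves the two-sided estimates. Sampling and network approximation are treated in Section~\ref{sec:impl}, and the counterexample in Section~\ref{sec:counter}.

\section{Preliminaries}\label{sec:prelim}
We describe two settings, according to whether or not the diagonal enters the coefficients. In each, the solution is generated by a decoupling field, and errors are measured against that solution.

Let $T>0$ and $x_0\in\R^d$, let $W$ be an $\ell$-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and put $\Delta[0,T]^2=\{(t,s):0\le t\le s\le T\}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|=\|\cdot\|_2$. The coefficients are
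\[
b(s,x,y,w)\in\R^d,\quad\sigma(s,x,y)\in\R^{d\times\ell},\quad g(t,\xi,x)\in\R,\quad f(t,s,\xi,x,y,z,w)\in\R,
\]
with time variables $(t,s)\in\Delta[0,T]^2$ and space variables $\xi,x\in\R^d$, $y\in\R$, $z,w\in\R^\ell$. A function is called \emph{$K$-regular} if it is $K$-Lipschitz in each space variable, $\frac12$-H\"older with constant $K$ in each time variable, and bounded by $K$ when all space variables vanish. Constants $C$ may change from line to line and never depend on the grid.

\begin{assumption}\label{ass:lip}
The functions $b,\sigma,f,g$ are $K$-regular.
\end{assumption}

We use the basic estimate for BSDEs \cite[Proposition 2.1]{EPQ} in the following form. If an adapted square integrable pair satisfies $U_s=U_T+\int_s^TF_r\dd r-\int_s^TV_r^\top\dd W_r$ on $[t,T]$, with $|F_r|\le K|V_r|+\alpha_r$, then
\begin{equation}\label{eq:bsde}
\sup_{s\in[t,T]}\|U_s\|^2+\int_t^T\|V_r\|^2\dd r\le C\Big(\|U_T\|^2+\int_t^T\|\alpha_r\|^2\dd r\Big),\qquad C=C(K,T).
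\end{equation}

\subsection{A coupled FSDE-BSVIE without the diagonal}
Given functions $u\colon[0,T]\times\R^d\to\R$ and $v\colon[0,T]\times\R^d\to\R^\ell$, set
\begin{gather*}
\bar b(s,x)=b(s,x,u(s,x),v(s,x)),\qquad\bar\sigma(s,x)=\sigma(s,x,u(s,x)),\\
\bar f(t,s,\xi,x,z)=f(t,s,\xi,x,u(s,x),z,v(s,x)).
\end{gather*}
For $t\in[0,T]$ and $\chi\in L^2(\F_t;\R^d)$, consider the decoupled FBSDE on $[t,T]$
\begin{equation}\label{eq:row}
\begin{dcases}
X^{t,\chi}_s=\chi+\int_t^s\bar b(r,X_r^{t,\chi})\dd r+\int_t^s\bar\sigma(r,X_r^{t,\chi})\dd W_r,\\
Y^{t,\chi}_s=g(t,\chi,X_T^{t,\chi})+\int_s^T\bar f(t,r,\chi,X_r^{t,\chi},Z_r^{t,\chi})\dd r-\int_s^T(Z_r^{t,\chi})^\top\dd W_r .
\end{dcases}
\end{equation}

\begin{assumption}\label{ass:field}
There are $u$ and $v$ such that, for $\phi\in\{u,v\}$,
\[
|\phi(t,0)|\le K,\qquad|\phi(t,x)-\phi(t',x')|\le K\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big),
\]
and $Y_t^{t,x}=u(t,x)$ for all $(t,x)\in[0,T]\times\R^d$.
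\end{assumption}

By the Markov property, $Y^{t,\chi}_t=u(t,\chi)$ also for random $\chi$. Define
\begin{equation}\label{eq:sol}
X=X^{0,x_0},\qquad Y_t=u(t,X_t),\qquad Z_{t,s}=Z_s^{t,X_t}.
\end{equation}
We call \eqref{eq:system} \emph{diagonal-free} if $b$ and $f$ do not depend on $w$. In that case $v$ plays no role, and \eqref{eq:sol} solves \eqref{eq:system} because $X^{t,X_t}=X$ on $[t,T]$.

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{ass:lip} and \ref{ass:field}, for $0\le t\le t'\le T$,
\[
\|X_t-X_{t'}\|^2+\|Y_t-Y_{t'}\|^2+\int_{t'}^T\|Z_{t,s}-Z_{t',s}\|^2\dd s+\int_t^{t'}\|Z_{t,s}\|^2\dd s\le C(t'-t).
\]
\end{lemma}
\begin{proof}
The bound for $X$ is standard and gives the one for $Y$. On $[t',T]$, the data of the BSDEs started from $(t,X_t)$ and $(t',X_{t'})$ differ by at most $K((t'-t)^{1/2}+|X_t-X_{t'}|)$. So \eqref{eq:bsde} bounds the third term, and also $\|Y^{t,X_t}_{t'}-Y_{t'}\|^2$, by $C(t'-t)$. Finally,
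\[
\int_t^{t'}Z_{t,s}^\top\dd W_s=Y^{t,X_t}_{t'}-Y_t+\int_t^{t'}\bar f(t,s,X_t,X_s,Z_{t,s})\dd s .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:bsde}, the last integral has squared norm at most $C(t'-t)$.
\end{proof}
In particular $t\mapsto Z_{t,\cdot}$ is continuous in $L^2$, and we work with a jointly measurable version. The next proposition, proved in Appendix~\ref{app:fields}, shows that the setting of \cite[Theorem 4.2]{GGA} is covered. There \eqref{eq:sol} is the unique adapted solution \cite{Yong}.

\begin{proposition}\label{prop:dec}
Let Assumption~\ref{ass:lip} hold. If the system is diagonal-free and $b,\sigma$ do not depend on $y$, then Assumption~\ref{ass:field} holds with a constant depending only on $K$ and $T$.
\end{proposition}

\subsection{A coupled FSDE-BSVIE with the diagonal}
To give $Z_{s,s}$ a meaning we use the representation PDE of \cite{WY19,WY21}. The symbol $\nabla$ always refers to the variable $x$, with $\xi$ held fixed.

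\begin{assumption}\label{ass:pde}
\begin{enumerate}
\item[(a)] $|b|\le K$, $|\sigma|\le K$ and $\sigma\sigma^\top\ge K^{-1}I$.
\item[(b)] There is a function $\Theta(t,s,\xi,x)$ on $\Delta[0,T]^2\times\R^d\times\R^d$, of class $C^{1,2}$ in $(s,x)$, such that $\Theta$ and $\nabla\Theta$ are $K$-regular and
\begin{equation}\label{eq:pde}
\partial_s\Theta+\tfrac12\tr(\bar\sigma\bar\sigma^\top\nabla^2\Theta)+\bar b\cdot\nabla\Theta+\bar f(t,s,\xi,x,\zeta)=0,\qquad\Theta(t,T,\xi,x)=g(t,\xi,x),
\end{equation}
where $u(s,x)=\Theta(s,s,x,x)$, $\zeta=\bar\sigma(s,x)^\top\nabla\Theta$ and $v(s,x)=\zeta(s,s,x,x)$.
\end{enumerate}
\end{assumption}

Under Assumptions~\ref{ass:lip} and \ref{ass:pde}, $\nabla\Theta$ and $\nabla^2\Theta$ are bounded and $u,v,\zeta$ are $C$-regular. It\^o's formula shows that $Y^{t,\chi}_s$ and $Z_s^{t,\chi}$ are the values of $\Theta$ and $\zeta$ at $(t,s,\chi,X^{t,\chi}_s)$. Hence Assumption~\ref{ass:field} holds with a larger constant. Moreover $Z_{t,s}=\zeta(t,s,X_t,X_s)$ is continuous, $Z_{s,s}=v(s,X_s)$, and \eqref{eq:sol} solves \eqref{eq:system}.

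Assumption~\ref{ass:pde} imposes no smallness on the horizon or on the coupling, as the following sufficient condition shows. It is in the spirit of the four step scheme \cite{MPY} and of \cite{WY21,LP}. We prove it in Appendix~\ref{app:fields}, since we need this particular regularity.

\begin{proposition}\label{prop:pde}
Let Assumptions~\ref{ass:lip} and \ref{ass:pde}(a) hold. Suppose that $|f(t,s,\xi,x,0,0,w)|\le K$, that $\nabla g$ is $K$-regular, and that $g(t,\xi,\cdot)$ has $C^{2+\alpha}(\R^d)$-norm at most $K$ for some $\alpha\in(0,1)$. Then, for every $T$, Assumption~\ref{ass:pde}(b) holds with a larger constant.
\end{proposition}

This applies to Example~\ref{ex:control} whenever $D$ is Lipschitz and $G\in C_b^3$.

\section{Variational formulations and temporal discretization}\label{sec:var}
We first recall the discrete problem of \cite{GGA} and then change its objective. The simulated dynamics are the same in both problems.

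\subsection{The time discrete variational formulation}
Let $h=T/N$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $\E_k=\E[\,\cdot\,|\F_{t_k}]$. Put $\pi(t)=k$ for $t\in[t_k,t_{k+1})$ and $\pi(T)=N$. Unless stated otherwise, summation indices lie in $\{0,\dots,N-1\}$. A pair of Borel functions $\Y(t,x)\in\R$, $\Z(t,s,\xi,x)\in\R^\ell$ is \emph{admissible} if both grow at most linearly in space. The growth constants do not enter our error bounds. Starting from $X_0^\pi=x_0$, set
\begin{equation}\label{eq:scheme}
\begin{dcases}
Y_k^\pi=\Y(t_k,X_k^\pi),\qquad Z^\pi_{n,k}=\Z(t_n,t_k,X_n^\pi,X_k^\pi),\quad n\le k,\\
X^\pi_{k+1}=X^\pi_k+b_kh+\sigma_k\Delta W_k,\\
R_n=Y_n^\pi-\sum_{k\ge n}f_{n,k}h+\sum_{k\ge n}(Z_{n,k}^\pi)^\top\Delta W_k-g(t_n,X_n^\pi,X_N^\pi),
\end{dcases}
\end{equation}
where $b_k=b(t_k,X_k^\pi,Y_k^\pi,Z_{k,k}^\pi)$, $\sigma_k=\sigma(t_k,X_k^\pi,Y_k^\pi)$ and $f_{n,k}=f(t_n,t_k,X_n^\pi,X_k^\pi,Y_k^\pi,Z^\pi_{n,k},Z^\pi_{k,k})$. The loss of \cite{GGA} is
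\[
\Loss=h\sum_n\|R_n\|^2 .
\]

\subsection{An augmented formulation}
The diagonal entry $Z^\pi_{k,k}$ affects the drift of every residual, but it multiplies a Brownian increment only in $R_k$. A wrong value of order one on the whole diagonal can therefore cost as little as $O(h)$ in $\Loss$. To detect it, we test the residuals against single increments. Define
\[
D_{n,k}=\frac1h\E_k[R_n\Delta W_k],\qquad\mu_0=1,\qquad\mu_i=\frac{h}{\sqrt{t_i}}\quad(i\ge1),
\]
and consider the problem
\begin{equation}\label{eq:aug}
\underset{\Y,\Z}{\mathrm{minimize}}\quad\Loss+\Pen,\qquad\Pen=h\sum_{n\le k}\mu_{k-n}\|D_{n,k}\|^2 .
\end{equation}
The equation $D_{n,k}=0$ is the Volterra version of the multistep formula for $Z$ of Bender and Denk \cite{BD}. The weights give the diagonal a mass of order one. Their singular profile next to it is what lets us treat drivers that depend on $Z_{t,s}$.

We have $h\le C\mu_i$ for $0\le i\le N$. Moreover, for $\beta>0$ and $1\le m\le N$,
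\begin{equation}\label{eq:kernel}
\sum_{i=1}^N\mu_i\le2\sqrt T,\qquad\sum_{i=1}^N\mu_i\e^{-\beta t_i}\le\frac2{\sqrt\beta},\qquad\sum_{i=1}^{m-1}\mu_{m-i}\mu_i\e^{-\beta t_i}\le\frac{6\mu_m}{\sqrt\beta}.
\end{equation}
The first two bounds follow by comparison with integrals. The third follows from the second: for $i\le m/2$ use $\mu_{m-i}\le\sqrt2\mu_m$, and for $i>m/2$ use $\mu_i\e^{-\beta t_i}\le\sqrt2\mu_m\e^{-\beta t_{m-i}}$.

\section{Error analysis}\label{sec:error}
We measure the error by
\begin{align*}
\Err&=\sup_{t\le T}\|X_t-X^\pi_{\pi(t)}\|^2+\int_0^T\|Y_t-Y^\pi_{\pi(t)}\|^2\dd t+\int_0^T\!\!\int_t^T\|Z_{t,s}-Z^\pi_{\pi(t),\pi(s)}\|^2\dd s\dd t,\\
\Err_\mu&=h\sum_{n\le k}\mu_{k-n}\|Z_{t_n,t_k}-Z^\pi_{n,k}\|^2 .
\end{align*}
The second quantity is defined under Assumption~\ref{ass:pde}. It dominates the error on the diagonal, $h\sum_k\|Z_{t_k,t_k}-Z^\pi_{k,k}\|^2$.

\begin{theorem}\label{thm:free}
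Let the system be diagonal-free and let Assumptions~\ref{ass:lip} and \ref{ass:field} hold. There are $C,h_0>0$, depending only on $K$, $T$ and $|x_0|$, such that for $h\le h_0$ and every admissible pair
\[
\Err\le C(h+\Loss)\qquad\text{and}\qquad\Loss\le C(h+\Err).
\]
\end{theorem}

For the general system we need one condition on the approximation.

\begin{assumption}\label{ass:net}
For each $k$, the map $x\mapsto\sigma(t_k,x,\Y(t_k,x))$ is $\Lambda$-Lipschitz.
\end{assumption}

If $\sigma$ does not depend on $y$, this holds for every pair with $\Lambda=K$. Otherwise it follows from a Lipschitz bound on $\Y$. No regularity of $\Z$ is required in either case. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and \ref{ass:pde} hold. There are $C,h_0>0$, depending only on $K,T,|x_0|,d,\ell$ and $\Lambda$, such that for $h\le h_0$ and every admissible pair satisfying Assumption~\ref{ass:net}
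\[
\Err+\Err_\mu\le C(h+\Loss+\Pen)\qquad\text{and}\qquad\Loss+\Pen\le C(h+\Err+\Err_\mu).
\]
\end{theorem}

Both proofs compare $(\Y,\Z)$ with the decoupling field along the \emph{simulated} path. Put
\[
e_k=Y_k^\pi-u(t_k,X_k^\pi),\quad\varepsilon_k=Z^\pi_{k,k}-v(t_k,X_k^\pi),\quad\rho_k=\|e_k\|^2+\|\varepsilon_k\|^2,\quad S=h\sum_k\rho_k .
\]
Under Assumption~\ref{ass:pde}, put also
\[
\delta_{n,k}=Z^\pi_{n,k}-\zeta(t_n,t_k,X_n^\pi,X_k^\pi),\qquad\M=h\sum_k\|e_k\|^2+h\sum_{n\le k}\mu_{k-n}\|\delta_{n,k}\|^2 ,
\]
so that $\delta_{k,k}=\varepsilon_k$ and $S\le\M$. The argument has four steps.
\begin{enumerate}
\item \textbf{Restarting.} We restart the exact dynamics from $(t_n,X_n^\pi)$. This bounds $e_n$ by $R_n$ and by errors at later times, which is why the coupling need not be weak.
\item \textbf{Smoothing.} We show that a function of $X_j^\pi$ is only weakly correlated with a single earlier increment $\Delta W_k$, however irregular $\Z$ is.
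\item \textbf{Identification of $Z$.} We deduce that $D_{n,k}$ equals $\delta_{n,k}$ up to $e_k$, the discretization error, and a weakly singular sum of later errors.
\item \textbf{Closing the estimates.} Exponential weights absorb the later errors.
\end{enumerate}
Only Step 1 is needed for Theorem~\ref{thm:free}. In that step we read the scheme as an exact solution of a perturbed equation, as Bender and Steiner \cite{BS} do for BSDEs. Weakly singular discrete Gr\"onwall arguments appear in the analysis of Malliavin weight schemes by Gobet and Turkedjiev \cite{GT}.

\begin{lemma}\label{lem:restart}
Let Assumptions~\ref{ass:lip} and \ref{ass:field} hold. Fix $n<N$ and $\chi\in L^2(\F_{t_n};\R^d)$, and set
\begin{align*}
A&=\|\chi-X_n^\pi\|^2+h(1+\|\chi\|^2)+h\sum_{k\ge n}\rho_k,\\
B&=\|u(t_n,\chi)-Y_n^\pi\|^2+\int_{t_n}^T\|Z_s^{t_n,\chi}-Z^\pi_{n,\pi(s)}\|^2\dd s .
\end{align*}
Then, with $C=C(K,T)$,
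\[
\sup_{s\in[t_n,T]}\|X_s^{t_n,\chi}-X^\pi_{\pi(s)}\|^2\le CA,\qquad B\le C(A+\|R_n\|^2),\qquad\|R_n\|^2\le C(A+B).
\]
If the system is diagonal-free, this holds with $\varepsilon_k$ replaced by $0$.
\end{lemma}
\begin{proof}
Write $(X',Y',Z')$ for the solution of \eqref{eq:row} started from $(t_n,\chi)$. For $s\in[t_k,t_{k+1})$ with $k\ge n$, let
\[
\alpha_s=\sqrt h\,(1+|X'_s|)+|\chi-X_n^\pi|+|X'_s-X_k^\pi|+|e_k|+|\varepsilon_k| .
\]
Then $|u(s,X_s')-Y_k^\pi|+|v(s,X_s')-Z^\pi_{k,k}|\le C\alpha_s$, and hence
\begin{equation}\label{eq:coef}
\begin{gathered}
|\bar b(s,X'_s)-b_k|+|\bar\sigma(s,X'_s)-\sigma_k|\le C\alpha_s,\\
|\bar f(t_n,s,\chi,X'_s,Z'_s)-f_{n,k}|\le K|Z'_s-Z^\pi_{n,k}|+C\alpha_s .
\end{gathered}
\end{equation}
In the diagonal-free case \eqref{eq:coef} holds without the term $|\varepsilon_k|$. We have $\|X_s'\|^2\le C(1+\|\chi\|^2)$ and $\|X'_s-X'_{t_k}\|^2\le Ch(1+\|\chi\|^2)$. Subtracting the forward equations therefore gives, for $n\le m\le N$,
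\[
\|X'_{t_m}-X_m^\pi\|^2\le CA+Ch\sum_{k=n}^{m-1}\|X'_{t_k}-X_k^\pi\|^2 .
\]
Gr\"onwall's inequality yields the first claim, and with it $\int_{t_n}^T\|\alpha_s\|^2\dd s\le CA$.

Next define
\[
U_s=Y_n^\pi-\int_{t_n}^sf_{n,\pi(r)}\dd r+\int_{t_n}^s(Z^\pi_{n,\pi(r)})^\top\dd W_r-Y'_s .
\]
Then $U_{t_n}=Y_n^\pi-u(t_n,\chi)$, and $U_T-R_n=g(t_n,X_n^\pi,X_N^\pi)-g(t_n,\chi,X_T')$ has squared norm at most $CA$. The martingale integrand of $U$ is $Z^\pi_{n,\pi(s)}-Z'_s$, and its drift is bounded by \eqref{eq:coef}. The second claim is now \eqref{eq:bsde}. The third follows by writing $U_T$ as $U_{t_n}$ plus its two integrals and using It\^o's isometry.
\end{proof}

We apply the lemma in three ways. The choice $n=0$, $\chi=x_0$ gives
\begin{equation}\label{eq:X}
\sup_{t\le T}\|X_t-X^\pi_{\pi(t)}\|^2\le C(h+S),
\end{equation}
so that $\|X_n^\pi\|^2\le C(1+S)$. The choice $\chi=X_n^\pi$ then gives
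\begin{equation}\label{eq:e}
\|e_n\|^2\le C\Big(\|R_n\|^2+h+hS+h\sum_{k\ge n}\rho_k\Big).
\end{equation}
Finally let $B_n=\|Y_{t_n}-Y_n^\pi\|^2+\int_{t_n}^T\|Z_{t_n,s}-Z^\pi_{n,\pi(s)}\|^2\dd s$. The choice $\chi=X_{t_n}$ and \eqref{eq:X} give
\begin{equation}\label{eq:B}
B_n\le C(h+S+\|R_n\|^2),\qquad\|R_n\|^2\le C(h+S+B_n).
\end{equation}

The next lemma is the only place in this section where ellipticity and Assumption~\ref{ass:net} are used directly. The Cauchy--Schwarz inequality alone would give the factor $\sqrt h$ in place of $\mu_{j-k}$, and the sum of these factors over $j$ is not bounded.

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{ass:pde}(a) and \ref{ass:net} hold. If $n\le k<j\le N$ and $\psi$ is a Borel function with $\psi(X_n^\pi,X_j^\pi)\in L^2$, then
\[
\big\|\E_k[\psi(X_n^\pi,X_j^\pi)\Delta W_k]\big\|\le C\mu_{j-k}\|\psi(X_n^\pi,X_j^\pi)\| .
\]
\end{lemma}
\begin{proof}
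Without drift this follows from a discrete integration by parts formula. The drift, which is only bounded and measurable, is then restored by a perturbation argument. The details are in Appendix~\ref{app:smooth}.
\end{proof}

\begin{lemma}\label{lem:ident}
Let Assumptions~\ref{ass:lip}, \ref{ass:pde} and \ref{ass:net} hold. For $n\le k<N$,
\[
\|D_{n,k}-\delta_{n,k}\|^2\le C\Big(h+\|e_k\|^2+\sum_{j>k}\mu_{j-k}\big(\rho_j+\|\delta_{n,j}\|^2\big)\Big).
\]
\end{lemma}
\begin{proof}
Fix $n$ and let $\theta_j=\Theta(t_n,t_j,X_n^\pi,X_j^\pi)$ for $n\le j\le N$. Since $\theta_n=u(t_n,X_n^\pi)$ and $\theta_N=g(t_n,X_n^\pi,X_N^\pi)$,
\[
R_n=e_n+\sum_{j\ge n}r_j,\qquad r_j=\theta_j-\theta_{j+1}-f_{n,j}h+(Z^\pi_{n,j})^\top\Delta W_j .
\]
The variables $e_n$ and $r_j$, $j<k$, are $\F_{t_k}$-measurable. With $\varphi_j=h^{-1}\E_j[r_j]$ we thus have
\begin{equation}\label{eq:Ddec}
D_{n,k}=\frac1h\E_k[r_k\Delta W_k]+\sum_{j>k}\E_k[\varphi_j\Delta W_k].
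\end{equation}
By Gaussian integration by parts, the first term equals
\[
Z^\pi_{n,k}-\sigma_k^\top\E_k\big[\nabla\Theta(t_n,t_{k+1},X_n^\pi,X^\pi_{k+1})\big].
\]
We have $\E_k|X^\pi_{k+1}-X_k^\pi|\le C\sqrt h$ and $|\sigma_k-\bar\sigma(t_k,X_k^\pi)|\le K|e_k|$. Hence this term differs from $\delta_{n,k}$ by at most $C(\sqrt h+|e_k|)$.

To bound $\varphi_j$, apply It\^o's formula along $\bar X_s=X_j^\pi+b_j(s-t_j)+\sigma_j(W_s-W_{t_j})$ and insert \eqref{eq:pde}. This gives
\[
\varphi_j=\frac1h\E_j\int_{t_j}^{t_{j+1}}\Big(\bar f(t_n,s,X_n^\pi,\bar X_s,\zeta)-f_{n,j}+(\bar b-b_j)\cdot\nabla\Theta+\tfrac12\tr\big((\bar\sigma\bar\sigma^\top-\sigma_j\sigma_j^\top)\nabla^2\Theta\big)\Big)\dd s,
\]
where $\bar b,\bar\sigma$ are evaluated at $(s,\bar X_s)$ and $\Theta,\zeta$ at $(t_n,s,X_n^\pi,\bar X_s)$. As $b$, $\sigma$, $\nabla\Theta$ and $\nabla^2\Theta$ are bounded,
\[
|\varphi_j|\le C\big(\sqrt h+|e_j|+|\varepsilon_j|+|\delta_{n,j}|\big).
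\]
The scheme is in feedback form, so $r_j$ is a function of $(X_n^\pi,X_j^\pi,\Delta W_j)$ and $\varphi_j$ is a function of $(X_n^\pi,X_j^\pi)$. By Lemma~\ref{lem:smooth} and \eqref{eq:kernel}, the squared norm of the sum in \eqref{eq:Ddec} is at most
\[
C\Big(\sum_{j>k}\mu_{j-k}\|\varphi_j\|\Big)^2\le C\sum_{j>k}\mu_{j-k}\|\varphi_j\|^2 .
\]
The claim follows.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Here we take $\varepsilon_k=0$, so $\rho_k=\|e_k\|^2$. For $S_n=h\sum_{k\ge n}\rho_k$, inequality \eqref{eq:e} reads
\[
S_n-S_{n+1}\le Ch\big(\|R_n\|^2+h+hS+S_n\big).
\]
For small $h$, Gr\"onwall's inequality gives $S\le C(\Loss+h+hS)$, and therefore $S\le C(h+\Loss)$. By \eqref{eq:X} and \eqref{eq:B}, the error in $X$ and $h\sum_nB_n$ are at most $C(h+\Loss)$. For $t\in[t_n,t_{n+1})$ put
\[
E(t)=\|Y_t-Y_n^\pi\|^2+\int_t^T\|Z_{t,s}-Z^\pi_{n,\pi(s)}\|^2\dd s .
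\]
Lemma~\ref{lem:reg} gives $E(t)\le2B_n+Ch$, and integration in $t$ proves the first inequality.

For the second, let $t\in[t_n,t_n+h/2]$. Splitting the integral in $B_n$ at $t$ and using Lemma~\ref{lem:reg}, we get $B_n\le2E(t)+Ch+2h\|Z^\pi_{n,n}\|^2$. The same lemma gives
\[
\frac h2\|Z^\pi_{n,n}\|^2\le\int_t^{t_{n+1}}\|Z^\pi_{n,n}\|^2\dd s\le2E(t)+Ch .
\]
So $B_n\le C(h+E(t))$, and integration over these half cells yields $h\sum_nB_n\le C(h+\Err)$. Since $\|e_n\|^2\le2B_n+C\Err$, also $S\le C(h+\Err)$. The second inequality in \eqref{eq:B} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each of $h+\Loss+\Pen$ and $h+\Err+\Err_\mu$ is comparable to $h+\M$.

\emph{(i) $\M\le C(h+\Loss+\Pen)$.} For $\beta\ge1$ let $\omega_k=h\e^{\beta t_k}$ and
\[
M^Y=\sum_k\omega_k\|e_k\|^2,\qquad M^{\rm off}=\sum_{n<k}\omega_k\mu_{k-n}\|\delta_{n,k}\|^2,\qquad M^{\rm diag}=\sum_k\omega_k\|\varepsilon_k\|^2 .
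\]
Their sum $M_\beta$ is finite and satisfies $\M\le M_\beta\le\e^{\beta T}\M$. In this step $C$ is independent of $\beta$, while $C_\beta$ may depend on it.

Multiply \eqref{eq:e} by $\omega_n$, sum over $n$, and use $\sum_{n=0}^k\omega_n\le(h+\beta^{-1})\e^{\beta t_k}$. This gives
\begin{equation}\label{eq:MY}
M^Y\le C_\beta(h+\Loss+hM_\beta)+C\beta^{-1}M_\beta .
\end{equation}
Next we sum Lemma~\ref{lem:ident}. Since $\omega_k=\omega_j\e^{-\beta t_{j-k}}$ for $k<j$, the bounds \eqref{eq:kernel} give
\[
\sum_{k<j}\omega_k\mu_{j-k}\rho_j\le\frac{2M_\beta}{\sqrt\beta},\qquad
\sum_{n<k<j}\omega_k\mu_{k-n}\mu_{j-k}\|\delta_{n,j}\|^2\le\frac{6M^{\rm off}}{\sqrt\beta}.
\]
Also $\sum_{k<j}\omega_k\mu_{j-k}\|\delta_{k,j}\|^2\le M^{\rm off}$, because $\omega_k\le\omega_j$. Consequently
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum_{n<k}\omega_k\mu_{k-n}\|D_{n,k}-\delta_{n,k}\|^2&\le C_\beta h+CM^Y+C\beta^{-1/2}M_\beta,\\
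\sum_k\omega_k\|D_{k,k}-\varepsilon_k\|^2&\le C_\beta h+CM^Y+CM^{\rm off}+C\beta^{-1/2}M_\beta .
\end{aligned}
\end{equation}
By the triangle inequality,
\begin{align*}
M^{\rm off}&\le C_\beta(h+\Pen)+CM^Y+C\beta^{-1/2}M_\beta,\\
M^{\rm diag}&\le C_\beta(h+\Pen)+CM^Y+CM^{\rm off}+C\beta^{-1/2}M_\beta .
\end{align*}
Insert \eqref{eq:MY} into the first line, and then both into the second. Adding the three bounds, we obtain
\[
M_\beta\le C_\beta(h+\Loss+\Pen)+(C_\beta h+C\beta^{-1/2})M_\beta .
\]
Choose first $\beta$ and then $h_0$ so that the last bracket is at most $\frac12$. This proves (i).

\emph{(ii) $\Err+\Err_\mu\le C(h+\M)$ and $\M\le C(h+\Err+\Err_\mu)$.} Let $t\le s<T$, $n=\pi(t)$ and $k=\pi(s)$. By the regularity of $u$ and $\zeta$,
\begin{equation}\label{eq:compare}
\|(Y_n^\pi-Y_t)-e_n\|^2+\|(Z^\pi_{n,k}-Z_{t,s})-\delta_{n,k}\|^2\le C\Big(h+\sup_{r\le T}\|X_r-X^\pi_{\pi(r)}\|^2\Big).
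\end{equation}
The supremum is at most $\Err$, and by \eqref{eq:X} it is also at most $C(h+\M)$. Both claims follow by integrating and summing \eqref{eq:compare}, using $h\le C\mu_i$ and $\sum_i\mu_i\le C$.

\emph{(iii) $\Loss+\Pen\le C(h+\M)$.} The bound on $\Pen$ follows from \eqref{eq:sums} with $\beta=1$. By \eqref{eq:compare} with $t=t_n$ we have $h\sum_nB_n\le C(h+\M)$, and \eqref{eq:B} gives the bound on $\Loss$.
\end{proof}

\section{Fully implementable scheme and neural network details}\label{sec:impl}
Two questions remain: how to sample $\Pen$, which contains conditional expectations, and how small networks can make $\Loss+\Pen$. Assumptions~\ref{ass:lip} and \ref{ass:pde} are in force in this section.

\subsection{Sampling the correction}
We combine an antithetic pair with the double sampling device of Baird \cite{Baird}. Simulate one path of \eqref{eq:scheme}. Then do the following for each $n$.
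\begin{enumerate}
\item Independently of the path, draw $k\in\{n,\dots,N-1\}$ with probability $\mu_{k-n}/m_n$, where $m_n=\sum_{k\ge n}\mu_{k-n}\le1+2\sqrt T$.
\item Recompute the path and the residual with $\Delta W_k$ replaced by $-\Delta W_k$. Call the result $R_n^-$ and set $\widehat D_n=(R_n-R_n^-)\Delta W_k/(2h)$.
\item Replace $\Delta W_k,\dots,\Delta W_{N-1}$ by independent copies and compute $\widehat D_n'$ in the same way.
\end{enumerate}
This takes three additional rollouts for each $n$. The total is $O(N^2)$ network evaluations per sample, as for $\Loss$.

\begin{proposition}
The variable $\widehat\Pen=h\sum_nm_n\widehat D_n\cdot\widehat D_n'$ has mean $\Pen$. If $\Y$ and $\Z$ are Lipschitz in space, then $\|\widehat\Pen\|\le C$, where $C$ depends on their Lipschitz and growth constants but not on $h$.
\end{proposition}
\begin{proof}
Given $k$ and $\F_{t_k}$, the vectors $\widehat D_n$ and $\widehat D_n'$ are independent. By the symmetry of $\Delta W_k$, each has conditional mean $D_{n,k}$. Averaging over $k$ proves the first claim. The sign change moves $X^\pi_{k+1}$ by $2\sigma_k\Delta W_k$. For Lipschitz $\Y$ and $\Z$, the inequalities of Burkholder and Gr\"onwall show that all later states, and then $R_n$, move by at most $C\sqrt h$ in $L^8$. Hence $\|\widehat D_n\|_4\le C$, which gives the second claim.
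\end{proof}

\subsection{Approximation by neural networks}
The following corollary accounts for the representation error and for inexact minimization. It plays the role of the second main theorem of Han and Long \cite{HL}.

\begin{corollary}\label{cor:conv}
Let $h\le h_0$ and let $\mathcal N$ be a class of admissible pairs satisfying Assumption~\ref{ass:net}. If a pair in $\mathcal N$ minimizes $\Loss+\Pen$ over $\mathcal N$ up to $\tau\ge0$, then
\[
\Err+\Err_\mu\le C\Big(h+\tau+\inf_{\mathcal N}\M\Big).
\]
Suppose that $\Lambda\ge K(1+2K\sqrt d)$ and that $\mathcal N$ consists of all pairs of ReLU networks, up to a sufficiently large size depending on $h$, that satisfy Assumption~\ref{ass:net}. Then $\inf_{\mathcal N}\M\le h$, and so $\Err+\Err_\mu\le C(h+\tau)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and part (iii) of its proof. For the second, fix $h$ and a dense sequence $(x_i)_{i\ge1}$ in $\R^d$. The function
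\[
\Y^m(t,x)=\min_{n<N,\ i\le m}\big\{u(t_n,x_i)+2K|x-x_i|_1+2Kh^{-1/2}|t-t_n|\big\},
\]
where $|\cdot|_1$ is the $\ell^1$-norm, is a ReLU network and is $2K\sqrt d$-Lipschitz in $x$. As $u$ is $2K$-regular,
\[
0\le\Y^m(t_n,x)-u(t_n,x)\le4K\min_{i\le m}|x-x_i|_1 .
\]
The right-hand side tends to zero locally uniformly, and it has linear growth uniformly in $m$. Approximate each component of $\zeta$ in the same way, using its own regularity constant. Because $b$ and $\sigma$ are bounded, the fourth moments of $X^\pi$ are bounded independently of the networks. Hence $\M\to0$ as $m\to\infty$.
\end{proof}

The order $h$ cannot be improved. Indeed, $X^\pi_{\pi(t)}$ is $\F_{t_{\pi(t)}}$-measurable, so ellipticity forces $\Err\ge ch$ for some $c>0$ and all small $h$.

\section{An example and a comparison}\label{sec:counter}
We show that the correction $\Pen$ cannot be dropped from Theorem~\ref{thm:main} or Corollary~\ref{cor:conv}, and then relate the results to earlier ones.

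\subsection{An example where the original loss fails}
Let $d=\ell=1$, $X=W$, $T>0$ and $\kappa\ne0$, and consider
\begin{equation}\label{eq:ex}
Y_t=\sin W_T+\kappa\int_t^TZ_{s,s}\dd s-\int_t^TZ_{t,s}\dd W_s .
\end{equation}
Assumptions~\ref{ass:lip} and \ref{ass:pde} hold with
\[
\Theta(t,s,\xi,x)=u(s,x)=\e^{-(T-s)/2}\sin\big(x+\kappa(T-s)\big),
\]
and Assumption~\ref{ass:net} holds for every pair. Note that $u_{xx}=-u$. Write
\[
\Err_Y=\int_0^T\|Y_t-Y^\pi_{\pi(t)}\|^2\dd t,\qquad q(s)=\|u(s,W_s)\|^2,\qquad J_0=\frac12\int_0^Ts\,q(s)\dd s .
\]

\begin{theorem}\label{thm:counter}
For equation \eqref{eq:ex} the following hold.
\begin{enumerate}
\item[(i)] There are uniformly bounded admissible pairs, one for each $N$, for which $\Loss/h$ tends to a limit $J<J_0$ and $\Err_Y$ tends to a positive limit.
\item[(ii)] Along any sequence of admissible pairs with $N\to\infty$ and $\Err_Y\to0$, we have $\liminf\Loss/h\ge J_0$.
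\end{enumerate}
In particular \eqref{eq:GGA} fails. Moreover, there is $c>0$ such that, for all large $N$, every admissible pair with $\Loss\le\inf\Loss+ch$ has $\Err_Y\ge c$.
\end{theorem}
\begin{proof}
(i) For $\eta>0$ set $\theta(s,x)=(1-\eta(T-s))u(s,x)$ and $w=\theta_x-\eta u/\kappa$. These functions are bounded with all their derivatives, and
\[
\theta_s+\tfrac12\theta_{xx}+\kappa w=0,\qquad\theta(T,x)=\sin x .
\]
Choose $Y_n^\pi=\theta(t_n,W_{t_n})$, $Z^\pi_{k,k}=w(t_k,W_{t_k})$, and $Z^\pi_{n,k}=\theta_x(t_k,W_{t_k})$ for $n<k$. It\^o's formula gives
\begin{align*}
R_n=-\frac\eta\kappa u(t_n,W_{t_n})\Delta W_n&+\kappa\sum_{k\ge n}\int_{t_k}^{t_{k+1}}\big(w(s,W_s)-w(t_k,W_{t_k})\big)\dd s\\
&-\sum_{k\ge n}\int_{t_k}^{t_{k+1}}\big(\theta_x(s,W_s)-\theta_x(t_k,W_{t_k})\big)\dd W_s .
\end{align*}
Expand both integrands to first order in $W_s-W_{t_k}$. The remainders are $O(h)$ in $L^2$. In the first sum the leading terms integrate to orthogonal variables of norm $O(h^{3/2})$, so that sum is $O(h)$. Uniformly in $n$, we obtain
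\[
R_n=-\frac\eta\kappa u(t_n,W_{t_n})\Delta W_n-\frac12\sum_{k\ge n}\theta_{xx}(t_k,W_{t_k})(\Delta W_k^2-h)+O_{L^2}(h).
\]
The explicit terms are mutually orthogonal, and $\E(\Delta W_k^2-h)^2=2h^2$. Therefore
\[
\|R_n\|^2=h\frac{\eta^2}{\kappa^2}q(t_n)+\frac{h^2}2\sum_{k\ge n}\big(1-\eta(T-t_k)\big)^2q(t_k)+O(h^{3/2}).
\]
Summing over $n$, we find
\[
\frac\Loss h\longrightarrow J(\eta)=\frac{\eta^2}{\kappa^2}\int_0^Tq(s)\dd s+\frac12\int_0^Ts\big(1-\eta(T-s)\big)^2q(s)\dd s .
\]
Now $J(0)=J_0$ and $J'(0)=-\int_0^Ts(T-s)q(s)\dd s<0$, so $J=J(\eta)<J_0$ for small $\eta$. At the same time $\Err_Y\to\eta^2\int_0^T(T-s)^2q(s)\dd s>0$.

(ii) Passing to a subsequence, we may assume that $\Loss/h$ has a finite limit. Each $Z^\pi_{j,j}$ is a function of $W_{t_j}$, so there are functions $V_0,\dots,V_N$ of linear growth with
\[
V_k(W_{t_k})=\E_k\Big[\sin W_T+\kappa h\sum_{j\ge k}Z^\pi_{j,j}\Big].
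\]
Let $U_k(x)=\E[V_{k+1}(x+\Delta W_k)]$, which is a smooth function. For $k\ge n$, the terms $Y_n^\pi$, $Z^\pi_{n,j}\Delta W_j$ $(j\ge n)$ and $Z^\pi_{j,j}$ $(j\le k)$ of $R_n$ are orthogonal to $\Delta W_k^2-h$, conditionally on $\F_{t_k}$. Hence
\[
\E_k[R_n(\Delta W_k^2-h)]=-\E_k[V_{k+1}(W_{t_{k+1}})(\Delta W_k^2-h)]=-h^2U_k''(W_{t_k}).
\]
The subspaces $(\Delta W_k^2-h)L^2(\F_{t_k})$ are mutually orthogonal. Bessel's inequality gives $\|R_n\|^2\ge\frac{h^2}2\sum_{k\ge n}\|U_k''(W_{t_k})\|^2$, and so
\begin{equation}\label{eq:lower}
\frac\Loss h\ge\frac h2\sum_kt_{k+1}\|U_k''(W_{t_k})\|^2 .
\end{equation}
Since $\E_k[R_k]=Y_k^\pi-V_k(W_{t_k})$,
\[
h\sum_k\|V_k(W_{t_k})-u(t_k,W_{t_k})\|^2\le C(\Loss+\Err_Y+h)\longrightarrow0 .
\]
By Jensen's inequality and $V_N=u(T,\cdot)$, the same convergence holds with $U_k$ in place of $V_k$.

Let $Q\subset(0,T)\times\R$ be a compact rectangle and let $p_s$ be the density of $W_s$. As $p$ is bounded below near $Q$, the functions $(s,x)\mapsto U_{\pi(s)}(x)$ converge to $u$ in $L^2(Q)$. By \eqref{eq:lower} their second $x$-derivatives are bounded in $L^2(Q)$, so these converge weakly to $u_{xx}=-u$. The weights $t_{\pi(s)+1}p_{t_{\pi(s)}}(x)$ converge to $s\,p_s(x)$ uniformly on $Q$. Weak lower semicontinuity in \eqref{eq:lower} now gives
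\[
\liminf\frac\Loss h\ge\frac12\int_Qs\,u(s,x)^2p_s(x)\dd x\dd s .
\]
Letting $Q$ exhaust $(0,T)\times\R$ proves (ii).

Finally fix $c_1\in(0,J_0-J)$. By (i), any sequence of pairs with $N\to\infty$ and $\Loss\le\inf\Loss+c_1h$ has $\limsup\Loss/h<J_0$. By (ii), $\Err_Y$ cannot tend to zero along such a sequence. Hence there is $c_2>0$ with $\Err_Y\ge c_2$ for all such pairs and all large $N$. Take $c=\min(c_1,c_2)$.
\end{proof}

\begin{remark}
For fixed $N$, the pairs in (i) can be approximated by ReLU networks as in Corollary~\ref{cor:conv}. The last assertion of the theorem therefore also holds when the infimum is taken over all ReLU networks. These pairs change by an amount of order one between the diagonal and the adjacent grid points. Networks of moderate fixed size may never find them, so the theorem does not conflict with the accurate experiments in \cite{GGA}.
\end{remark}

\subsection{Comparison with existing results}
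Equation \eqref{eq:ex} has no forward coupling, and its solution is that of a linear BSDE, for which the deep BSDE loss is reliable \cite{BS}. The failure is thus caused by the two-parameter formulation. It is different from the difficulties with strongly coupled FBSDEs observed in \cite{AAO}. It is closer to the finding of Park and Tu \cite{PT} that the Euler error biases one-step BSDE losses: the diagonal is constrained by a single step only, and so it competes with an Euler error of the same size.

Our hypotheses in Theorem~\ref{thm:main} parallel those of Bender and Flierl \cite{BF} for FBSDEs, namely bounded elliptic forward coefficients and a regular solution of the PDE. Their constants depend on a bound and a Lipschitz constant for the $Z$-network. Ours never depend on $\Z$, and they depend on $\Y$ only when $\sigma$ depends on $y$.

We do not know whether ellipticity or Assumption~\ref{ass:net} can be removed from Theorem~\ref{thm:main}. As in \cite{GGA}, the estimates concern exact expectations, and we make no claim about the convergence of the optimizer. We have not tested the augmented loss numerically.

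\appendix
\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
The process $X^\pi$ is a Markov chain of the form
\[
X^\pi_{i+1}=X^\pi_i+s_i(X_i^\pi)\big(\Delta W_i+\lambda_i(X_i^\pi)h\big).
\]
Here $s_i(x)=\sigma(t_i,x,\Y(t_i,x))$ is bounded and $\Lambda$-Lipschitz, and has the bounded right inverse $s_i^+=s_i^\top(s_is_i^\top)^{-1}$. The function $\lambda_i$, which is $s_i^+$ applied to the drift, is bounded and Borel. Let $X^0$ be the chain with $\lambda_i=0$, and write $\E^{k,x}$ when both chains start from $x$ at step $k$. Define
\[
P_i\psi(x)=\E^{i,x}[\psi(X^\pi_{i+1})],\qquad G_i\psi(x)=\E^{i,x}[\psi(X^\pi_{i+1})\Delta W_i],\qquad P_{i,j}=P_i\cdots P_{j-1},
\]
with $P_{j,j}$ the identity. Let $P_i^0,G_i^0,P^0_{i,j}$ be the same operators for $X^0$. We prove that, for bounded Borel $\psi\colon\R^d\to\R$ and $k<j$,
\begin{equation}\label{eq:goal}
|G_kP_{k+1,j}\psi|\le C\mu_{j-k}(P_{k,j}\psi^2)^{1/2}\quad\text{on }\R^d .
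\end{equation}
Since $X_n^\pi$ is $\F_{t_k}$-measurable, the lemma follows from \eqref{eq:goal} by the Markov property and truncation.

\medskip\noindent\textbf{Step 1 (no drift).} We use a discrete form of the Bismut--Elworthy--Li formula \cite{EL}. Suppose first that the $s_i$ are smooth and $\psi\in C_b^1$. Start $X^0$ from $x$ at step $k$ and fix a unit vector $a\in\R^\ell$. Let $J_i$ be the derivative of $X_i^0$ with respect to $\Delta W_k$ in the direction $a$. Then
\[
J_{k+1}=s_k(x)a,\qquad J_{i+1}=J_i+\Sigma_i\Delta W_i\quad(i>k),
\]
where $\Sigma_i$ is the derivative of $s_i$ at $X_i^0$ in the direction $J_i$. As $|\Sigma_i|\le\Lambda|J_i|$, the inequalities of Burkholder and Gr\"onwall give $\|J_i\|_4\le C$.

Put $a_k=a$ and $a_i=s_i^+(X_i^0)J_{i+1}$ for $k<i<j$. The derivative of $X^0_{i+1}$ with respect to $\Delta W_i$ in the direction $a_i$ is $J_{i+1}$. By the chain rule, that of $X_j^0$ is $J_j$. Gaussian integration by parts in $\Delta W_i$ therefore gives, for every $k\le i<j$,
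\[
\E^{k,x}[\nabla\psi(X_j^0)\cdot J_j]=\E^{k,x}[\psi(X_j^0)H_i],\qquad H_i=\frac{a_i\cdot\Delta W_i}h-\tr\big(s_i^+(X_i^0)\Sigma_i\big),
\]
where $\Sigma_k=0$. The $H_i$ are martingale differences with $\|H_i\|_4\le Ch^{-1/2}$. So Burkholder's inequality gives $\|\sum_{i=k}^{j-1}H_i\|_4\le C((j-k)/h)^{1/2}$. Averaging the identities over $i$, we obtain
\[
\big|\E^{k,x}[\psi(X_j^0)\,a\cdot\Delta W_k]\big|=\frac h{j-k}\Big|\E^{k,x}\Big[\psi(X_j^0)\sum_{i=k}^{j-1}H_i\Big]\Big|\le C\mu_{j-k}\big(\E^{k,x}|\psi(X_j^0)|^{4/3}\big)^{3/4}.
\]
Mollifications of $s_i$ converge uniformly, keep the bound and the Lipschitz constant, and eventually satisfy $s_is_i^\top\ge(2K)^{-1}I$. Hence the resulting inequality holds for Lipschitz $s_i$. By density it extends to bounded Borel $\psi$.

\medskip\noindent\textbf{Step 2 (change of measure).} Let $\eta_i=\exp(-\lambda_i\cdot\Delta W_i-\frac12|\lambda_i|^2h)$, with $\lambda_i$ evaluated at $X_i^\pi$. Under the density $\eta_k\cdots\eta_{j-1}$, whose $L^3$-norm is at most $C$, the chain $X^\pi$ has the law of $X^0$ up to step $j$. H\"older's inequality gives $\E^{k,x}|\psi(X_j^0)|^{4/3}\le C(P_{k,j}\psi^2(x))^{2/3}$. With Step 1,
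\begin{equation}\label{eq:nodrift}
|G_k^0P^0_{k+1,j}\psi|\le C\mu_{j-k}(P_{k,j}\psi^2)^{1/2},\qquad k<j .
\end{equation}
For a single step, the same change of measure gives
\[
P_i^0\psi(x)=\E^{i,x}[\psi(X^\pi_{i+1})\eta_i],\qquad G_i^0\psi(x)=\E^{i,x}[\psi(X^\pi_{i+1})(\Delta W_i+\lambda_ih)\eta_i].
\]
Both $\eta_i-1+\lambda_i\cdot\Delta W_i$ and $(\Delta W_i+\lambda_ih)\eta_i-\Delta W_i$ have $L^2$-norm at most $Ch$. Therefore
\begin{equation}\label{eq:onestep}
|(P_i-P_i^0)\psi|\le C|G_i\psi|+Ch(P_i\psi^2)^{1/2},\qquad|(G_i-G_i^0)\psi|\le Ch(P_i\psi^2)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3 (restoring the drift).} Fix $j$ and $\psi$, and set $\psi_i=P_{i,j}\psi$ and $\Psi_i=(P_{i,j}\psi^2)^{1/2}$. Then $P_i\psi_{i+1}^2\le\Psi_i^2$ and $P_{k,i}\Psi_i^2=\Psi_k^2$. For $i<j$, let $c_i$ be the smallest nonnegative constant with $|G_i\psi_{i+1}|\le c_i\Psi_i$ on $\R^d$. By the Cauchy--Schwarz inequality, $c_i\le\sqrt h$. Telescoping gives
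\[
\psi_{k+1}=P^0_{k+1,j}\psi+\sum_{i=k+1}^{j-1}P^0_{k+1,i}(P_i-P_i^0)\psi_{i+1},
\]
and $|(P_i-P_i^0)\psi_{i+1}|\le C(c_i+h)\Psi_i$ by \eqref{eq:onestep}. Apply $G_k^0$ to this identity and use \eqref{eq:nodrift} on each term. Then pass from $G_k^0$ to $G_k$ by \eqref{eq:onestep}. Since $h\le C\mu_{j-k}$ and $\sum_i\mu_i\le C$, we obtain a constant $C_1$ such that
\[
c_k\le C_1\mu_{j-k}+C_1\sum_{i=k+1}^{j-1}\mu_{i-k}c_i,\qquad k<j .
\]
Take $\beta=(12C_1)^2$. Backward induction on $k$, using the third bound in \eqref{eq:kernel}, gives $c_k\le2C_1\mu_{j-k}\e^{\beta(t_j-t_k)}$. This proves \eqref{eq:goal}.\qed

\section{Proofs of Propositions~\ref{prop:dec} and \ref{prop:pde}}\label{app:fields}
\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Take $v=0$. The process $X^{t,x}$ does not depend on $u$. For a continuous $u$, let $|u|_t=\sup_x|u(t,x)|/(1+|x|)$ and let $[u]_t$ be the Lipschitz constant of $u(t,\cdot)$. When both are bounded in $t$, define $\Phi u(t,x)=Y_t^{t,x}$ by \eqref{eq:row}. Standard SDE estimates and \eqref{eq:bsde} give
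\begin{equation}\label{eq:picard}
|\Phi u|_t^2+[\Phi u]_t^2\le C+C\int_t^T\big(|u|_s^2+[u]_s^2\big)\dd s,\qquad|\Phi u-\Phi u'|_t^2\le C\int_t^T|u-u'|_s^2\dd s .
\end{equation}
Let $t\le t'$ and $\chi=X^{t,x}_{t'}$. Comparing the BSDEs started from $(t,x)$ and $(t',\chi)$, as in Lemma~\ref{lem:reg}, gives
\[
\|Y^{t,x}_{t'}-\Phi u(t',\chi)\|+\|\chi-x\|\le C(1+|x|)(t'-t)^{1/2}.
\]
Also $\Phi u(t,x)=\E[Y^{t,x}_{t'}+\int_t^{t'}\bar f\dd r]$. Bounding the integral by the Cauchy--Schwarz inequality and \eqref{eq:bsde}, we get
\[
|\Phi u(t,x)-\Phi u(t',x)|\le C(1+|x|)(t'-t)^{1/2},
\]
where $C$ now depends also on $\sup_s(|u|_s+[u]_s)$. In particular $\Phi u$ is continuous. By \eqref{eq:picard}, the iterates $\Phi^m0$ obey these bounds uniformly in $m$ and converge to a fixed point of $\Phi$. This fixed point satisfies Assumption~\ref{ass:field}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pde}]
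Let $|\cdot|_\nu$ be the norm of the H\"older space $C^\nu$ on $[0,T]\times\R^d$ for the distance $\varrho((s,x),(s',x'))=|s-s'|^{1/2}+|x-x'|$, and let $C^{2+\nu}$ be the corresponding parabolic space. Consider the linear problem
\[
\partial_s\theta+\tfrac12\tr(a\nabla^2\theta)+c\cdot\nabla\theta+F=0,\qquad\theta(T,\cdot)=\gamma,
\]
with $K^{-1}I\le a\le K^2I$, $|c|\le K+K^2$ and $F$ bounded. We use four classical facts. The first three concern $C^{1,2}$ solutions that are bounded together with their derivatives.
\begin{enumerate}
\item[(P1)] Maximum principle: $|\theta(s,\cdot)|_\infty\le|\gamma|_\infty+\int_s^T|F(r,\cdot)|_\infty\dd r$.
\item[(P2)] Krylov--Safonov estimate \cite{KS}: there are $\nu\in(0,\alpha]$ and $C$, depending only on $K,T,d,\alpha$, such that $|\theta|_\nu\le C(|\gamma|_{C^2}+|F|_\infty)$. (Apply the interior estimate to $\theta-\gamma$, extended by zero beyond $T$.)
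\item[(P3)] Local $W^{1,2}_p$ and fundamental solution estimates \cite[Chapter IV]{LSU}: if $a\in C^\nu$, then, with $C$ depending also on $|a|_\nu$,
\[
|\nabla\theta|_\nu\le C(|\gamma|_{C^2}+|F|_\infty),\qquad|\nabla\theta(s,\cdot)|_\infty\le C|\nabla\gamma|_\infty+C\int_s^T\frac{|F(r,\cdot)|_\infty}{\sqrt{r-s}}\dd r .
\]
\item[(P4)] Schauder theory \cite[Theorem IV.5.1]{LSU}: if $a,c,F\in C^\nu$ and $\gamma\in C^{2+\nu}(\R^d)$, there is a unique solution in $C^{2+\nu}$, and its norm is bounded in terms of the norms of these data.
\end{enumerate}

Put $m(s)=(1+K)\e^{K(T-s)}-1$, so that $m(s)=K+K\int_s^T(1+m(r))\dd r$. For constants $M_1,M_2$ to be chosen, let
\[
\mathcal K=\{(u,v):|u(s,\cdot)|_\infty\le m(s)\text{ for all }s,\ |u|_\nu\le M_1,\ |v|_\nu\le M_2\}.
\]
This set is convex and compact for locally uniform convergence. For $(u,v)\in\mathcal K$ and $p=(t,\xi)$, consider on $[0,T]\times\R^d$ the equation
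\[
\partial_s\theta^p+\tfrac12\tr(\bar\sigma\bar\sigma^\top\nabla^2\theta^p)+\bar b\cdot\nabla\theta^p+\bar f(t\wedge s,s,\xi,x,\bar\sigma^\top\nabla\theta^p)=0,\qquad\theta^p(T,\cdot)=g(t,\xi,\cdot).
\]
Perform Picard iteration in the last argument of $\bar f$. The gradients converge uniformly by the second bound in (P3). The iterates are then bounded in $C^{2+\nu}$ by the first bound in (P3) and by (P4). So there is a solution $\theta^p$, bounded in $C^{2+\nu}$ uniformly in $p$ and $(u,v)\in\mathcal K$. It is unique in that space by (P3) and (P1). Define
\[
\tilde u(s,x)=\theta^p(s,x)\big|_{p=(s,x)},\qquad\tilde v(s,x)=\bar\sigma(s,x)^\top\nabla\theta^p(s,x)\big|_{p=(s,x)} .
\]

Since $f$ is $K$-Lipschitz in $z$, its increments in $z$ can be absorbed into a drift $c$ with $|c|\le K+K^2$. In this way $\theta^p$ solves a linear problem with $|F|\le K(1+m(s))$. Likewise $\theta^p-\theta^{p'}$ solves one with $|F|+|\gamma|+|\nabla\gamma|\le3K\varrho(p,p')$. By (P1) and (P2),
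\begin{equation}\label{eq:par0}
|\theta^p(s,\cdot)|_\infty\le m(s),\qquad|\theta^p|_\nu\le C_0,\qquad|\theta^p-\theta^{p'}|_\infty\le C_0\,\varrho(p,p'),
\end{equation}
with $C_0$ independent of $M_1$ and $M_2$. This bounds $|\tilde u|_\nu$, and we take that bound as $M_1$. Then $|\bar\sigma|_\nu$ is bounded, and (P3) gives
\begin{equation}\label{eq:par1}
|\nabla\theta^p|_\nu\le C_1,\qquad|\nabla\theta^p-\nabla\theta^{p'}|_\infty\le C_1\,\varrho(p,p'),
\end{equation}
with $C_1$ independent of $M_2$. This bounds $|\tilde v|_\nu$, and we take that bound as $M_2$. Thus $(u,v)\mapsto(\tilde u,\tilde v)$ maps $\mathcal K$ into itself.

This map is continuous. Indeed, let $(u_i,v_i)\to(u,v)$ in $\mathcal K$. For each $p$, the uniform $C^{2+\nu}$ bound and uniqueness show that $\theta_i^p\to\theta^p$ and $\nabla\theta_i^p\to\nabla\theta^p$ locally uniformly. So the images converge pointwise, and hence in $\mathcal K$. The Schauder--Tychonoff theorem provides a fixed point. For it, $\Theta(t,s,\xi,x)=\theta^{(t,\xi)}(s,x)$ solves \eqref{eq:pde}. The required regularity in $(s,x)$ follows from the $C^{2+\nu}$ bound, and that in $(t,\xi)$ from \eqref{eq:par0} and \eqref{eq:par1}.
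\end{proof}
\end{document}
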